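# Unknown Variances Cost Three Subjects: The Optimal Competitive Ratio for Estimating Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ subjects and two treatments, an oracle that knows the outcome standard deviations estimates the treatment effect with variance $V^*=(\sigma_0+\sigma_1)^2/n$. Li, Simchi-Levi and Zhao (2024) showed that a $K$-batch experiment comes within a factor $1+\widetilde O(n^{-1+1/K})$ of $V^*$, however unequal the variances are, and that a factor $1+\Omega(1/n)$ is unavoidable. We determine how far such guarantees can be improved for Gaussian outcomes. First, for all $n$ above a universal constant, a four-batch experiment gives an unbiased estimate with variance at most $(\sigma_0+\sigma_1)^2/(n-3)$ on every instance. No design or estimator can replace 3 by a smaller constant. Second, four batches are necessary: with three, the optimal number of lost subjects is $(1+o(1))\log n/\log\log n$. Third, no comparable guarantee exists with covariates. For a covariate with $2\le S\le n/4$ values, the best ratio to the generalized Neyman bound is $\Theta(S/\log S)$, however large $n$ is, and every unbiased estimator has infinite ratio.

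## 1. Introduction

### 1.1 Background

When subjects are scarce, it matters how they are divided between treatment and control. Neyman (1934) showed that the group sizes should be proportional to the standard deviations of the outcomes. These are rarely known in advance, so an adaptive experiment learns them as it runs, preferably with few interim analyses.

Consider a trial comparing a new drug with a standard one. The two responses may be equally variable, in which case each arm deserves half of the patients. One response may instead be nearly constant, in which case its arm deserves almost none. A single protocol must handle both cases and everything in between. This raises the question:

*How many subjects must an experimenter lose by not knowing the variances, and how many batches are needed to lose no more than that?*

Li, Simchi-Levi and Zhao (2024), henceforth LSZ, gave bounds that require no overlap condition and no bound on the means or variances. Their $K$-batch design loses $\widetilde O(n^{1/K})$ subjects. Their lower bound, proved on Gaussian instances, amounts to $1/1000$ of a subject. We close this gap in the Gaussian model.

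**Theorem (Informal).** The optimal worst-case loss is asymptotically three subjects with four or more batches, and $\log n/\log\log n$ subjects with three batches.

For experiments with covariates, LSZ add further assumptions, including bounded means and a positive lower bound on the noise level. A second question is therefore:

*Does a guarantee that is uniform over all parameters survive the addition of a covariate?*

It does not. With $S$ strata the optimal ratio is of order $S/\log S$ and does not improve with $n$.

Section 1.2 reviews related work and Section 1.3 describes the methods. Section 2 sets up the problem. Sections 3 and 4 treat experiments without and with covariates. Section 5 lists open questions and Section 6 concludes. All proofs are in the appendix.

### 1.2 Literature Review

**Adaptive Neyman allocation.** Hahn, Hirano and Karlan (2011) showed that two stages attain first-order efficiency. Zhao (2023) introduced the competitive ratio for this problem and proved bounds of the same orders as LSZ for a proxy of the mean squared error. Neopane, Ramdas and Singh (2025) and Noarov et al. (2025) obtain logarithmic Neyman regret, with constants that depend on the instance or on bounds for the outcomes. Li and Simchi-Levi (2026) give second-order rates for linear estimands under a positivity condition, sharp up to logarithms among unbiased estimators. To our knowledge, neither the optimal uniform constant nor the number of batches needed to attain it was known.

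**Sequential estimation of a normal mean.** Letting sample sizes depend only on sample variances goes back to Stein (1945). The closest precedent for our constant is Starr and Woodroofe (1969). They showed that the one-sample stopping rule of Robbins (1959) has bounded regret exactly when it starts with at least three observations. Ghosh and Mukhopadhyay (1980) expand the regret of a two-sample rule. These results concern particular rules, whereas we find the minimax value over all designs and estimators. Hall (1981) introduced triple sampling, in which a middle stage takes a fraction of the estimated requirement and a last stage supplies the rest. Our last two batches use his device.

**Many rare categories.** Our covariate results use polynomial approximation and moment matching, as developed by Wu and Yang (2016, 2019). Zeng et al. (2024) used moment matching to prove an $S^2/(n\log n)^2$ lower bound for treatment effects in observational studies with bounded outcomes. There the difficulty is an unknown propensity score. Here the experimenter controls the assignment, and the error is measured relative to each instance's efficiency bound.

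### 1.3 Technical Difficulties and Methodology Contribution

**Acting on a constant-size pilot.** Analyses based on a high-probability event need a pilot that grows with $n$, which already costs more than three subjects. We must sometimes abandon an arm after three observations, so errors have to be controlled in expectation. We reduce the analysis to a one-parameter limit experiment and bound its loss for every value of the parameter.

**Lower bounds across scales.** Comparing nearby variances, as in LSZ, does not reveal either of our lower bounds. We also compare variances on very different scales, where each observation changes the likelihood in one direction by at most the ratio of scales.

**Strata seen only once.** A stratum with one subject says essentially nothing about its own effect when its baseline is unknown. The contribution of such strata must be extrapolated from strata seen at least twice. We show that extrapolation saves a factor of order $\log S$ and no more.

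## 2. Problem Formulation

Subject $i\le n$ has a covariate $X_i$, drawn independently from an unknown distribution $p$ on $S$ strata. Under treatment $w\in\{0,1\}$, the outcome in stratum $x$ is $\mathcal N(\mu_w(x),\sigma_w(x)^2)$. The means and the positive standard deviations are unknown and unrestricted. Put $\tau_x=\mu_1(x)-\mu_0(x)$ and $\tau=\sum_xp_x\tau_x$.

A *design* chooses each assignment from the current covariate, the past data and an independent random seed $U$. An *experiment* is a design together with an estimator $\widehat\tau$. Its *competitive ratio* is the supremum over instances of $\mathbb E(\widehat\tau-\tau)^2/V^*$, where
$$V^*=\frac1n\sum_xp_x\Big[(\sigma_0(x)+\sigma_1(x))^2+(\tau_x-\tau)^2\Big]$$
is the generalized Neyman bound.

When $S=1$ we drop $x$. A design then has *$K$ batches* if the subjects form at most $K$ consecutive groups, and the size and assignments of each group depend only on $U$ and earlier groups. Our lower bounds allow data-dependent batch sizes. Our designs use fixed ones. The letters $c,C$ denote positive universal constants.

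## 3. Optimal Adaptive Experiment without Covariate

### 3.1 Reducing Estimation to Allocation

Let $\lambda_w=n\sigma_w/(\sigma_0+\sigma_1)$ be the oracle group sizes and $N_w$ the realized ones. Define
$$\ell(x,\lambda)=\frac{(x-\lambda)^2}{x},\qquad L(x)=\ell(x,\lambda_0)+\ell(n-x,\lambda_1)=\frac{n(x-\lambda_0)^2}{x(n-x)},$$
with the convention $L(0)=L(n)=n^2$.

Let $Y_{w,1},Y_{w,2},\dots$ be the successive outcomes in arm $w$. The Helmert *residuals*
$$Z_{w,i}=\frac{Y_{w,1}+\dots+Y_{w,i}-iY_{w,i+1}}{\sqrt{i(i+1)}}$$
are i.i.d. $\mathcal N(0,\sigma_w^2)$. Each subject after the first in an arm reveals one new residual. A design is *residual-based* if it uses only $U$ and the revealed residuals.

**Lemma 1.** (a) Under a residual-based design with $N_0,N_1\ge1$, the difference in means is unbiased and has variance $(1+\mathbb EL(N_0)/n)V^*$.

(b) Suppose a $K$-batch experiment has competitive ratio at most $1+D/n$. For any $\varepsilon>0$ and any finite set of pairs $(\sigma_0,\sigma_1)$, some residual-based $K$-batch design has $\mathbb EL(N_0)\le D+\varepsilon$ on that set.

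Thus $\mathbb EL(N_0)$ measures the number of lost subjects, and other estimators cannot reduce it in the worst case.

### 3.2 Four-Batch Adaptive Experiment and Main Results

From $k\ge2$ residuals of arm $w$, estimate $\sigma_w$ by $s_w=(\sum Z^2/(k-1))^{1/2}$. The corresponding *targets* are $ns_w/(s_0+s_1)$. The *random rounding* of $x$ is the variable in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Set
$$\theta=1/\sqrt8,\quad H=6^4,\quad b=20+\lceil n^{1/4}\rceil,\quad \kappa(v)=(20+\lceil v^{1/4}\rceil)\mathbf 1\{v>H\}.$$

**Algorithm 1: Four-Batch Adaptive Experiment**

1. *Batch of size 6.* Assign three subjects to each arm. Compute $s_0,s_1$ and their targets $v_0,v_1$.
2. *Batch of size $2b$.* The arm with the smaller target $v$ gets $\kappa(v)$ subjects and the other arm gets the rest. Call these numbers $k_w$. If $k_w>0$, recompute $s_w$ from the $k_w$ new residuals only. Let $u_0,u_1$ be the new targets. If $k_w=0$ and $\theta u_w\le1/2$, *close* arm $w$: give all remaining subjects to the other arm and skip steps 3 and 4.
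3. *Batch of size $\lceil\theta n\rceil+3$.* The arm with the smaller target $u$ gets $\lceil\theta u\rceil+1$ subjects and the other arm gets the rest. Recompute both estimates from the new residuals only. Let $T$ be the new target of arm 0, and $M_w$ the total size of arm $w$ so far.
4. *Final batch.* Let $x$ be the point of $[M_0,n-M_1]$ nearest to $T$. Complete the experiment so that $N_0$ is the random rounding of $x$.

*Output:* the difference in means over all $n$ subjects.

Batch 2 is small, and its purpose is to keep the large third batch from overshooting. For a pair of estimates, define the *error ratio* $\zeta=(s_0/\sigma_0)/(s_1/\sigma_1)$ and put $\bar\zeta=\max(\zeta,1/\zeta)$. The target of arm $w$ then lies in $[\lambda_w/\bar\zeta,\lambda_w\bar\zeta]$. The next lemma splits the loss into estimation, overshoot and rounding.

**Lemma 2.** (a) Run steps 3 and 4, with any $\theta>0$, from targets with error ratio $\zeta$. If $\lambda_0\le\lambda_1$ and $M_0+M_1\le n/2$, then, conditionally on the data before step 3,
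$$\mathbb EL(x)\le\frac{0.6}{\theta}\,\bar\zeta+\frac{n}{n-M_0}(M_0-\lambda_0)_+ .$$

(b) If $i=\lfloor x\rfloor\ge1$, random rounding increases $\ell(x,\lambda)$ in expectation by at most
$$\frac{\lambda^2}{4xi(i+1)}\le\frac3{8i}+\frac{3\,\ell(x,\lambda)}{4i(i+1)}.$$

The delicate case is when $\lambda_0$ stays bounded as $n$ grows. Algorithm 1 then converges to the following *limit experiment* with parameter $\lambda>0$. Take independent variables $r,r'$ with $\mathbb P(r>t)=\mathbb P(r'>t)=e^{-t^2}$, and $\xi_k,\xi_k'$ distributed as $\chi_k/\sqrt{k-1}$.

- Put $v=\lambda r/r'$ and $k=\kappa(v)$. Put $u=\sqrt2\lambda r$ if $k=0$, and $u=\lambda\xi_k$ otherwise.
- If $k=0$ and $\theta u\le1/2$, put $x=3$.
- Otherwise put $j=\lceil\theta u\rceil$, $M=4+k+j$ and $x=\max(M,\lambda\xi'_{j+1})$.

Let $N$ be the random rounding of $x$.

**Lemma 3.** For every $\lambda>0$, we have $\mathbb E\,\ell(N,\lambda)<3$.

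These lemmas lead to the main result of this section.

**Theorem 1.** There is a universal $n_0$ such that, for all $n\ge n_0$ and all $\mu_0,\mu_1,\sigma_0,\sigma_1$, Algorithm 1 satisfies
$$\mathbb E\widehat\tau=\tau,\qquad \operatorname{Var}(\widehat\tau)\le\frac{(\sigma_0+\sigma_1)^2}{n-3}.$$

The constant cannot be improved, even by a fully sequential design with a biased estimator.

**Theorem 2.** Every experiment has competitive ratio at least $1+3/n-Cn^{-3/2}$. Hence the optimal ratio with any $K\ge4$ batches is $1+3/n+O(n^{-3/2})$.

**Remark 1.** The number three has a simple explanation. After $m$ observations, an arm looks $n$ times less variable than it is with probability of order $n^{-(m-1)}$. Abandoning it then costs order $n^2$ subjects. The product is bounded only if $m\ge3$.

### 3.3 Why We Need Four Batches

**Theorem 3.** The optimal competitive ratio with three batches is
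$$1+(1+o(1))\frac{\log n}{n\log\log n}.$$

With three batches, the second must be nearly linear in $n$, or the final allocation is too noisy. It must also be allocated from the pilot alone. A pilot with $m$ subjects per arm misjudges the ratio of standard deviations by a factor $\log n$ with probability roughly $(\log n)^{-m}$. The second batch then wastes nearly linearly many subjects, which forces $m\log\log n\ge(1-o(1))\log n$.

**Remark 2.** The lower bounds in Theorems 2 and 3 hold for every model containing the Gaussian instances, including the sub-Gaussian model of LSZ. The upper bounds use normality.

## 4. Optimal Competitive Ratio for Heterogeneous Treatment Effect

### 4.1 Extrapolating to Rare Strata

Post-stratification must discard strata seen only once. Their biases can add up to a squared error of order $SV^*$. We correct for this by reweighting the other rare strata.

Let $d$ be the largest odd integer with $9^d\le9S$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Since $T_d$ is odd,
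$$P(t)=(-1)^{(d-1)/2}\,\frac{T_d(\sqrt{t/d})}{\sqrt{dt}}$$
is a polynomial with $P(0)=1$. Put $g(k)=P^{(k)}(0)$, $\omega(0)=0$, and $\omega(k)=k(1-g(k-1))$ for $k\ge1$. Note that $\omega(1)=0$.

**Algorithm 2: Extrapolated Stratified Experiment**

1. Split the subjects into the first $\lceil n/2\rceil$ and the rest. In each half, alternate the treatments within each stratum.
2. In the first half, let $\widetilde\tau$ be the size-weighted average of the within-stratum differences in means, over strata seen at least twice.
3. Draw $N\sim\mathrm{Poisson}(n')$ with $n'=n/4$. If $N>n/2$, output $\widetilde\tau$.
4. Otherwise compute the counts $N_x$ and differences in means $\widehat\tau_x$ from the first $N$ subjects of the second half, and output
$$\widehat\tau=\widetilde\tau+\frac1{n'}\sum_{x:\,N_x\ge2}\omega(N_x)(\widehat\tau_x-\widetilde\tau).$$

**Theorem 4.** For $2\le S\le n/4$, Algorithm 2 has competitive ratio at most $CS/\log S$. This holds for arbitrary outcome distributions with finite variances.

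The assignments in Algorithm 2 ignore the outcomes. The next theorem shows that using them gains at most a constant factor.

**Theorem 5.** Let $2\le S\le n$. The following hold even if all means lie in $[-1,1]$.

(a) Every experiment has competitive ratio at least $cS/\log S$.

(b) Every experiment whose estimator is unbiased on all instances has infinite competitive ratio.

### 4.2 Comparison with the Guarantee under a Noise Floor

Theorem 3 of LSZ gives an unbiased estimator whose variance is $(1+o(1))V^*$ when the noise is bounded below. Theorem 5 shows that this assumption cannot simply be removed. Without it, a single binary covariate rules out every unbiased estimator. With a sufficiently large fixed number of strata, no estimator has a ratio tending to one. The hard instances are homoscedastic, so the obstruction has nothing to do with learning the allocation.

## 5. Discussion of Potential Future Directions

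**1. Small experiments.** Our proof does not give a numerical value for $n_0$. Is the bound $(\sigma_0+\sigma_1)^2/(n-3)$ attainable for every $n\ge4$?

**2. Other outcome distributions.** Remark 1 depends on how likely a few outcomes are to nearly coincide. It would be useful to know the exact price for other classes, such as log-concave distributions.

**3. The constant for covariates.** Theorems 4 and 5 leave open the leading constant in $S/\log S$.

## 6. Concluding Remarks

For Gaussian outcomes without covariates, not knowing the variances costs three subjects, and four batches are necessary and sufficient to pay no more. With covariates and no restrictions on the parameters, rare strata make the generalized Neyman bound unattainable by a factor of order $S/\log S$.

## 7. Appendix

### 7.1 Proof of Lemma 1

(a) The event $\{N_0=m\}$ is determined by $U$, the first $m-1$ residuals of arm 0 and the first $n-m-1$ residuals of arm 1. These are independent of the means of the first $m$ and $n-m$ outcomes of the two arms. Given $N_0$, the estimator is therefore $\mathcal N(\tau,\sum_w\sigma_w^2/N_w)$. Finally,
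$$\sum_w\frac{\sigma_w^2}{N_w}=\frac{V^*}n\sum_w\frac{\lambda_w^2}{N_w}=\Big(1+\frac{L(N_0)}n\Big)V^*.$$

(b) Give the means independent $\mathcal N(0,B^2)$ priors, as in LSZ. The assignment probabilities cancel in the posterior, so the posterior variance of $\tau$ is $\sum_w(N_w/\sigma_w^2+B^{-2})^{-1}$. Its expectation is at most $(1+D/n)V^*$. As $B\to\infty$, it is at least $(1-o(1))(1+L(N_0)/n)V^*$, including when an arm is empty. Hence $\mathbb EL(N_0)\le D+o(1)$ under the prior.

Now draw independent $U_w\sim\mathcal N(0,B^2)$ and run the design on the artificial outcomes $U_w+Y_{w,i}-Y_{w,1}$. This design is residual-based and has $K$ batches. Given the noise, replacing the real outcomes by the artificial ones only shifts the two $\mathcal N(0,B^2)$ variables by amounts that do not depend on $B$. The two laws are thus $o(1)$ apart in total variation. Since $L(N_0)\le n^2$ and the set of variances is finite, a large $B$ proves the claim. ∎

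### 7.2 Proof of Lemma 2

The moments of the $\chi$ distribution give
$$\mathbb E\xi_{j+1}=\mathbb E\xi_{j+1}^{-1}=a_j:=\sqrt{2/j}\;\frac{\Gamma(j/2+1)}{\Gamma(j/2+1/2)}\le1+\frac{0.26}j.\tag{1}$$
To check the inequality, note that $a_j^2/a_{j+2}^2=1+1/(j(j+2))$ and $a_j\to1$. Telescoping gives $a_j\le e^{1/(4j)}$, which suffices for $j\ge4$. The remaining values are $\sqrt{\pi/2}$, $2/\sqrt\pi$ and $\sqrt{3\pi/8}$.

(a) Suppose arm $w$ gets $j_w+1$ subjects in step 3. By construction $\theta u_w\le j_w\le\theta u_w+2$. The function $L$ is convex on $(0,n)$ with minimum at $\lambda_0\le n-M_1$. If $\zeta'$ is the error ratio in step 3, it follows that
$$L(x)\le L(T)+\frac{n}{n-M_0}(M_0-\lambda_0)_+,\qquad L(T)=\frac{\lambda_0\lambda_1}n\Big(\zeta'+\frac1{\zeta'}-2\Big).\tag{2}$$
By (1),
$$\mathbb EL(T)=\frac{2\lambda_0\lambda_1}n(a_{j_0}a_{j_1}-1)\le0.6\,\frac{\lambda_0\lambda_1}n\Big(\frac1{j_0}+\frac1{j_1}\Big).$$
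Now use $\lambda_w/j_w\le\bar\zeta/\theta$.

(b) With $f=x-i$, rounding preserves the mean and increases the expected reciprocal by $f(1-f)/(xi(i+1))$. This gives the first bound. The second follows from $\lambda^2\le\frac32x^2+3(x-\lambda)^2$. ∎

### 7.3 Proof of Lemma 3

Let $F(\lambda)=\mathbb E\ell(x,\lambda)$. Either $x=3$ or $x\ge5$, so by Lemma 2(b) rounding adds at most $\min\{\lambda^2/600,(3+F)/40\}$. It therefore suffices to prove
$$F(\lambda)\le3-0.1\lambda\quad(\lambda\le2),\qquad F(\lambda)\le2.8\quad(\lambda\ge2).\tag{3}$$
When $x\ne3$, (1) shows that the conditional expected loss given $(k,j)$ is at most
$$\underbrace{(M-\lambda)_+^2/M}_{\text{overshoot}}+\underbrace{0.52\,\lambda/j}_{\text{estimation}}.$$

**Step 1: the event $k>0$.** Put $q=\mathbb P(k=0)=H^2/(H^2+\lambda^2)$. The density of $v$ is
$$\frac{2\lambda^2y}{(\lambda^2+y^2)^2}\le\min\Big\{\frac{2\lambda^2}{y^3},\frac1\lambda\Big\}.$$
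On $k>0$ we have $k\ge27$, so $a_{k-1}\le1.01$. Since $j\ge\theta\lambda\xi_k$, estimation contributes at most $1.49(1-q)$.

Also $M\le26+v^{1/4}+\theta\lambda\xi_k$, so the overshoot is at most
$$\big(32(v/H)^{1/4}-\lambda/4\big)_++\theta\lambda(\xi_k-2.01)_+.$$
By the inequality $(y-z)_+\le4y^3/(27z^2)$, the first term contributes at most
$$\frac{64}{27}\,32^3\int_H^\infty(y/H)^{3/4}\,2y^{-3}\,dy<0.0741 .$$
Gaussian concentration gives $\mathbb P(\xi_k>1.01+z)\le e^{-(k-1)z^2/2}$, hence $\mathbb E(\xi_k-2.01)_+\le e^{-(k-1)/2}/26$. The second term thus contributes at most
$$\frac\theta{26}\int_0^\infty e^{-(19+y^{1/4})/2}\,dy<0.0005.$$
So overshoot on $k>0$ contributes at most $0.075$.

For $\lambda\le2$ we use a different bound. The whole contribution of $k>0$ is then at most $\mathbb E[29+v^{1/4};v>H]\le36\lambda^2/H^2$.

**Step 2: $\lambda\le8$.** Define
$$\phi_\lambda(0)=\frac{(3-\lambda)^2}3,\qquad\phi_\lambda(j)=\frac{(j+4-\lambda)_+^2}{j+4}+\frac{0.52\lambda}j\quad(j\ge1).$$
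Put $Q_0(\lambda)=e^{-1/\lambda^2}$ and $Q_i(\lambda)=e^{-4i^2/\lambda^2}$ for $i\ge1$. On $k=0$ we have $\theta u=\lambda r/2$. Dropping the indicator of this event and summing by parts bounds its contribution by
$$G(\lambda)=\phi_\lambda(0)+\sum_{i\ge0}\big(\phi_\lambda(i+1)-\phi_\lambda(i)\big)Q_i(\lambda).$$
All increments with $i\ge1$ are at most 1.

For $\lambda\le2$, the first two increments are at most $2.507$ and $1-0.26\lambda$. Moreover $Q_0\le\lambda/\sqrt{2e}$, $Q_1\le\lambda/(2\sqrt{2e})$ and $\sum_{i\ge2}Q_i\le0.005\lambda^2$. Therefore
$$G(\lambda)\le3-0.71\lambda+0.29\lambda^2\le3-0.13\lambda.$$
Together with Step 1, this gives the first part of (3).

Each $\phi_\lambda(j)$ is convex in $\lambda$, so on an interval $[\alpha,\beta]$ it is bounded by the larger endpoint value. The table lists such bounds $\phi_j$ for $j\le4$, and we take $\phi_j=\phi_4+j-4$ for $j>4$. Since each $Q_i$ is monotone,
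$$G(\lambda)\le\phi_0+\sum_{i\ge0}\max_{z\in\{\alpha,\beta\}}(\phi_{i+1}-\phi_i)Q_i(z).$$
The last column is this sum, rounded up.

| $[\alpha,\beta]$ | $\phi_0$ | $\phi_1$ | $\phi_2$ | $\phi_3$ | $\phi_4$ | bound on $G$ |
|---|---|---|---|---|---|---|
| $[2,2.5]$ | 0.34 | 2.84 | 3.19 | 3.92 | 4.76 | 2.72 |
| $[2.5,3.5]$ | 0.09 | 2.55 | 2.70 | 3.33 | 4.11 | 2.69 |
| $[3.5,5]$ | 1.34 | 2.60 | 1.96 | 2.36 | 2.99 | 2.55 |
| $[5,6]$ | 3.00 | 3.12 | 1.56 | 1.44 | 1.78 | 2.11 |
| $[6,8]$ | 8.34 | 4.16 | 2.08 | 1.39 | 1.28 | 2.69 |

Hence $F\le2.72+0.075+0.001<2.8$ on $[2,8]$.

**Step 3: $\lambda\ge8$.** The event $x=3$ contributes at most $\mathbb P(r\le1/\lambda)\,\lambda^2/3\le1/3$.

Since $\mathbb P(k=0\mid r)=e^{-\lambda^2r^2/H^2}$, we have $\mathbb E[1/r;k=0]=\sqrt{\pi q}$. The total estimation contribution is therefore at most $1.844\sqrt q+1.49(1-q)$. This is at most $1.85$ for $\lambda\le30$, and at most $2.07$ for all $\lambda$.

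On $k=0$ we have $M\le5+\lambda r/2$. With $z=2-10/\lambda$, the overshoot is at most $\lambda(r-z)_+^2/4$. The Mills ratio bound $\int_z^\infty e^{-t^2}dt\ge ze^{-z^2}/(1+2z^2)$ shows that it contributes at most
$$\frac\lambda4\,e^{-z^2\lambda^2/H^2}\,\frac{e^{-z^2}}{1+2z^2}.$$

- On $[8,30]$, the function $\lambda e^{-z^2}$ decreases and $z$ increases. Evaluating at $\lambda=8$ gives the bound $0.54$.
- On $[30,100]$, using $z\ge5/3$ gives the bound $0.24$.
- For $\lambda\ge100$, using $z\ge1.9$ and $\lambda e^{-z^2\lambda^2/H^2}\le H/(z\sqrt{2e})$ gives the bound $0.25$.

Thus $F\le\frac13+1.85+0.54+0.075<2.8$ on $[8,30]$, and $F\le\frac13+2.07+0.25+0.075<2.8$ beyond. This proves (3). ∎

### 7.4 Proof of Theorem 1

For large $n$ the first three batches use at most $n/2$ subjects. By Lemma 1(a) it suffices to show $\mathbb EL(N_0)\le3n/(n-3)$. Suppose this fails along a sequence of instances with $n\to\infty$. By symmetry and by passing to a subsequence, assume $\lambda_0\le\lambda_1$ and $\lambda_0\to\lambda\in[0,\infty]$.

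**Preliminary bounds.** Let $\mathcal C_w$ be the event that arm $w$ is closed, and $\mathcal O$ the event that neither is. The first-batch estimates are $s_w=\sqrt2\sigma_wr_w$, where $r_0^2,r_1^2$ are independent standard exponentials. Hence
$$\mathbb P(v_w\le y)\le4y^2/\lambda_w^2\qquad(y\le n/2).\tag{4}$$
On $\mathcal C_w$ the other arm receives exactly $2b$ subjects in batch 2, and
$$r_w\le\frac{\lambda_{1-w}\,\xi_{2b}}{\lambda_w(n-\sqrt2)}$$
with $\xi_{2b}$ independent of $r_w$. Therefore
$$\mathbb E[L(N_0);\mathcal C_w]\le(1+o(1))\,\frac{\lambda_{1-w}^2}{n^2}\cdot\frac{(\lambda_w-3)^2}{3\lambda_w^2}.\tag{5}$$

Let $\zeta_1,\zeta_2,\zeta_3$ be the error ratios after the first three batches, with $\zeta_3=1$ off $\mathcal O$. We have $\sup_{k\ge2}\mathbb E\xi_k^{\pm3/2}<\infty$. Each estimate is either retained from batch 1 or computed from new, conditionally independent residuals. So each $\bar\zeta_i$ is uniformly bounded in $L^{3/2}$.

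On $\mathcal O$ we have $v_0+u_0\ge1$, $k_0\le Cv_0^{1/4}$, $M_0\le6+k_0+\theta u_0$ and $L(N_0)\le4L(x)+2$. Combining these with (2) gives
$$\max\{1,L(N_0)\}\le C\lambda_0(\bar\zeta_1+\bar\zeta_2+\bar\zeta_3)\quad\text{on }\mathcal O.\tag{6}$$

**Case 1: $\lambda=0$.** On $\mathcal C_0$ the loss is $L(3)\le3n/(n-3)-\lambda_0$. By (5), $\mathcal C_1$ contributes $O(\lambda_0^2/n^2)$. By (6), $\mathbb P(\mathcal O)\to0$, and Hölder's inequality shows that $\mathcal O$ contributes at most $C\lambda_0\mathbb P(\mathcal O)^{1/3}=o(\lambda_0)$. The total is eventually below $3n/(n-3)$.

**Case 2: $0<\lambda<\infty$.** With probability tending to one, arm 1 has the larger target at every step. Its second and third batches then grow, so its later estimates satisfy $s_1/\sigma_1\to1$ in probability. Also $v_0\to\lambda r_0/r_1$. All thresholds are hit with probability zero, so $N_0$ converges in law to the variable $N$ of Lemma 3.

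The contribution of $\mathcal C_1$ vanishes by (5). Off $\mathcal C_1$ the loss is uniformly integrable by (6). Hence $\mathbb EL(N_0)\to\mathbb E\ell(N,\lambda)<3$.

**Case 3: $\lambda=\infty$.** By (5), the closures contribute at most $2/3+o(1)$. By (4), both $k_w$ tend to infinity in probability, so $\mathbb E\bar\zeta_2\to1$.

We claim that $\mathbb E[(M_0-\lambda_0)_+;\mathcal O]\to0$. The event $k_1=0$ has probability $O(n^{-2})$ by (4), and $M_0\le n$, so it can be discarded. Next,
$$(M_0-\lambda_0)_+\le(6+k_0-\lambda_0/4)_++\lambda_0\zeta_2\mathbf 1\{\zeta_2>2\}.$$
The first term has mean at most $\mathbb E(6+k_0)^2/\lambda_0=O(\lambda_0^{-1/2})$. For the second, let $\mathcal A=\{\min_wv_w>\lambda_0^{1/4}\}$.

- On $\mathcal A$ both $k_w$ exceed $\lambda_0^{1/16}$. Chi-square concentration and Cauchy–Schwarz bound the contribution by $C\lambda_0\exp(-c\lambda_0^{1/16})$.
- By (4), $\mathbb P(\mathcal A^c)=O(\lambda_0^{-3/2})$. When $k_1>0$, the conditional mean of $\zeta_2$ given batch 1 is at most $C(1+r_0)$. Hölder's inequality bounds the contribution of $\mathcal A^c$ by $C\lambda_0\mathbb P(\mathcal A^c)^{3/4}\to0$.

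This proves the claim. Lemma 2, with part (b) applied to both arms, now gives
$$\limsup\mathbb EL(N_0)\le\frac23+\frac{41}{40}\cdot0.6\sqrt8+\frac3{20}<3.$$

Each case contradicts the choice of the sequence. ∎

### 7.5 Proof of Theorem 2

We will use two facts. First,
$$L(N_0)\ge N_w-2\lambda_w\qquad(w=0,1).\tag{7}$$
Second, multiplying the standard deviation of a centered Gaussian by $s\ge1$ reduces its density at any point by a factor of at most $s$.

By Lemma 1(b), it suffices to consider a residual-based design with $\mathbb EL(N_0)\le D$ at $(\sigma_0,\sigma_1)=(1,1)$ and at $(n^{-3/2},1)$. We may assume $D\le3$ and $n\ge8$.

At $(1,1)$, the event $\{N_0\le2\}$ has loss at least $n^2/32$, so its probability is at most $96/n^2$. This event involves only one residual of arm 0. Its probability at $(n^{-3/2},1)$ is therefore at most $96/\sqrt n$. At that instance $\lambda_0\le n^{-1/2}$, so (7) gives
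$$D\ge3(1-96/\sqrt n)-2/\sqrt n.$$
The second statement follows from Theorem 1. ∎

### 7.6 Proof of Theorem 3

Put $h=\log n/\log\log n$ and fix $\eta\in(0,1/2)$.

**Upper bound.** Assign $m=\lceil(1+\eta)h\rceil$ subjects to each arm and compute targets with error ratio $\zeta$. Then run steps 3 and 4 of Algorithm 1 with $\theta=(\log\log n)^2/\log n$.

Assume $\lambda_0\le\lambda_1$. We have $M_0+M_1=o(n)$, $\mathbb E\bar\zeta/\theta=o(h)$, and
$$(M_0-\lambda_0)_+\le m+3+n\mathbf 1\{\zeta>1/\theta\}.$$
Write $\zeta^2=A/A'$ with $A,A'$ independent $\chi^2_{m-1}$ variables. Then
$$\mathbb P(\zeta>1/\theta)\le\mathbb Ee^{(A-A'/\theta^2)/4}\le(2\theta)^{m-1}=n^{-1-\eta+o(1)}.$$
Both arms have at least $m\to\infty$ subjects, so Lemma 2 gives $\mathbb EL(N_0)\le(1+\eta+o(1))h$ uniformly. Apply Lemma 1(a).

**Lower bound.** Let $\delta^2=\log n/(n\sqrt{\log\log n})$. By Lemma 1(b), it suffices to rule out, for large $n$, a residual-based three-batch design with $\mathbb EL(N_0)\le(1-2\eta)h$ at the four instances
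$$(1,n^{-2}),\quad(1,1),\quad(1+\delta,1),\quad(1,4\log n).$$

*The pilot must be small.* Let $m_1$ be the size of arm 1 in batch 1, which depends only on $U$. At the first instance, (7) gives $\mathbb Em_1\le(1-2\eta)h+2/n$. By Markov's inequality, $\mathcal A=\{m_1\le(1-\eta)h\}$ has probability at least $\eta$.

*The second batch must be large.* Let $\mathcal B$ be the event that arm 0 has at least $n/\log n$ subjects after two batches. The values of $\lambda_0$ at the second and third instances differ by at least $n\delta/6$. Since $L(x)\ge4(x-\lambda_0)^2/n$, at both instances
$$\mathbb P(|N_0-\lambda_0|\ge n\delta/12)\le\frac{36h}{n\delta^2}\to0.$$
The event $\mathcal B^c\cap\{N_0<n/2+n\delta/12\}$ involves only the first $\lfloor n/\log n\rfloor$ residuals of arm 0, because $N_0$ is fixed after batch 2. Their laws at the two instances have Kullback–Leibler divergence at most $n\delta^2/\log n\to0$. The event has vanishing probability at the third instance, and hence at the second by Pinsker's inequality. Thus at $(1,1)$ we have $\mathbb P(\mathcal B^c)\to0$ and $\mathbb P(\mathcal A\cap\mathcal B)\ge\eta/2$.

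*The two requirements conflict.* The event $\mathcal A\cap\mathcal B$ involves at most $(1-\eta)h$ residuals of arm 1. Its probability at the fourth instance is therefore at least
$$\frac\eta2(4\log n)^{-(1-\eta)h}=n^{-1+\eta-o(1)}.$$
At that instance, (7) gives $L(N_0)\ge n/(2\log n)$ on $\mathcal B$. Hence $\mathbb EL(N_0)\ge n^{\eta-o(1)}$, a contradiction. Letting $\eta\to0$ completes the proof. ∎

### 7.7 Proof of Theorem 4

Put $W=nV^*$ and $v_x=(\sigma_0(x)+\sigma_1(x))^2$. Given the covariates, a within-stratum difference in means based on $k\ge2$ subjects is unbiased for $\tau_x$, with variance at most $v_x\min\{1,3/k\}$.

**The preliminary estimate.** At most $S\le n/4$ subjects of the first half are alone in their stratum, so at least half of them are used. Jensen's inequality gives
$$\mathbb E(\widetilde\tau-\tau)^2\le2\sum_xp_x\big[v_x+(\tau_x-\tau)^2\big]=2W.$$
By Chebyshev's inequality $\mathbb P(N>n/2)\le4/n$, so this event contributes at most $8V^*$.

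For the rest, we may analyze step 4 with an unlimited supply of subjects. The counts are then independent, with $N_x\sim\mathrm{Poisson}(t_x)$ and $t_x=n'p_x$. Condition on the first half, and put $e_x=\tau_x-\widetilde\tau$ and $W'=\sum_xp_x(v_x+e_x^2)$. Then $\mathbb EW'\le3W$.

**Bias.** Taylor's formula gives $\mathbb E\omega(N_x)=t_x(1-e^{-t_x}P(t_x))$. For $y\ge0$ we have $|T_d(y)|\le\max\{1,(2y)^d\}\le e^{dy^2}$. Hence $te^{-2t}P(t)^2\le1/d$ for all $t\ge0$. By Cauchy–Schwarz, the squared bias is
$$\Big(\sum_xp_xe_x\,e^{-t_x}P(t_x)\Big)^2\le\frac{W'S}{n'd}.$$

**Variance.** The coefficients of $T_d$ are at most $3^d$ in absolute value. Thus $|g(k)|\le k!\,3^d/d^{k+1}\le3^d/d$ for $k<d$, and $g(k)=0$ for $k\ge d$. It follows that $(k+1)g(k)^2\le\gamma:=9^d/d\le9S/d$. Therefore both $\operatorname{Var}\omega(N_x)$ and $\mathbb E[\omega(N_x)^2/N_x;N_x\ge2]$ are at most $2t_x(1+\gamma)$. The strata are independent, so the variance of $\widehat\tau$ is at most
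$$\frac1{n'^2}\sum_x2t_x(1+\gamma)(e_x^2+3v_x)\le\frac{6(1+\gamma)W'}{n'}.$$
Averaging over the first half and using $d\ge c\log S$ proves the theorem. ∎

### 7.8 Proof of Theorem 5

Label the strata $0,\dots,m$, with $m=S-1$. Stratum 0 has both means zero. For $x\ge1$, draw $\mu_0(x)$ independently and uniformly from $[-1/2,1/2]$, and let $|\tau_x|=\delta\le1/2$. All standard deviations equal a common $\sigma$.

Suppose a stratum is seen at most once. Given the covariates, replacing its effect by zero changes the law of the data by at most $\delta$ in total variation. This is because its uniform baseline enters at most one outcome.

**(a)** Every competitive ratio is at least a positive constant, by a two-point test on the mean of a single stratum. We may therefore assume that $S$ is large.

*A signed measure.* Put $J=\lceil\log_2S\rceil+2$, $a=1/(48J)$, and
$$z_i=a+\frac J{12}\sin^2\frac{i\pi}{2J},\qquad i=0,\dots,J.$$
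Then $z_0=a$ and $4i^2a\le z_i\le J/11$. Let $c_0=c_J=1/2$ and $c_i=1$ otherwise. Define
$$\nu(\{z_i\})=Z^{-1}(-1)^ic_i(a/z_i)^2,$$
where $Z\in[1/2,1]$ makes $|\nu|$ a probability measure.

The nodes are affine in $\cos(i\pi/J)$. By discrete cosine orthogonality, $\sum_i(-1)^ic_if(z_i)=0$ for every polynomial $f$ of degree below $J$. Consequently
$$\int t^k\,d\nu=0\ \ (2\le k\le J+1),\qquad\int t\,d\nu\ge\frac a4,\qquad\int t\,d|\nu|\le2a.\tag{8}$$
The second relation uses the alternating series bound, and the third uses $\frac12+\sum_{i\ge1}\frac1{4i^2}\le1$.

*Two priors.* Draw $t_1,\dots,t_m$ independently from $|\nu|$, and let $\epsilon_x$ be the sign of $\nu$ at $t_x$. Put $t_0=2n$, $\Lambda=\sum_{x\ge0}t_x$ and $p_x=t_x/\Lambda$. Under the prior $\Pi_\pm$, set $\tau_x=\pm\delta\epsilon_x$. Take $\delta=1/(32S)$ and $\sigma^2=\delta^2ma/(4n)$.

By (8), the prior mean of $V^*$ is at most $2\delta^2ma/n^2$. Markov's inequality gives $\mathbb P(\Lambda>3n)\le2a$. Chebyshev's inequality gives $\mathbb P(\sum_{x\ge1}t_x\epsilon_x<ma/8)=O(J^2/m)$. So under $\Pi_\pm$, with probability at least $7/8$,
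$$\pm\tau\ge\Delta:=\frac{\delta ma}{24n}.$$

*The priors are hard to distinguish.* Extend the covariates to an infinite i.i.d. sequence. Let $N_x$ be the counts among its first $N\sim\mathrm{Poisson}(\Lambda)$ terms. Given the $t_x$, these are independent $\mathrm{Poisson}(t_x)$ variables. Under either prior the pairs
$$O_x=(N_x,\ \tau_x\mathbf 1\{N_x\ge2\})$$
are independent, and $O_0$ has the same law under both. For $x\ge1$, expanding the exponential and using (8) bounds the total variation distance between the two laws of $O_x$:
$$\sum_{k\ge2}\Big|\int e^{-t}\frac{t^k}{k!}\,d\nu\Big|\le\sum_{l>J+1}\frac{(2J/11)^l}{l!}\le2^{-J-1}\le\frac1{8S}.$$

Replace $\tau_x$ by zero whenever $N_x\le1$, and discard the event $N<n$. Under each prior this changes the law of the data by at most $m\delta+2/n$. The modified data can be simulated from $(O_x)$ alone, by ordering the covariates uniformly at random and running the design. The two laws of the actual data are therefore within $1/8+2m\delta+4/n\le1/4$ in total variation.

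*Conclusion.* We obtain $\mathbb P_+(\widehat\tau\le0)+\mathbb P_-(\widehat\tau>0)\ge3/4$. The mean squared error averaged over the two priors is thus at least $\Delta^2/4$. Dividing by the prior mean of $V^*$ shows that the competitive ratio is at least $ma/4608\ge cS/\log S$.

**(b)** Use only strata 0 and 1, with $\tau_1=\pm\delta$ and $\sigma=\delta$. Let $N_1$ be the number of subjects in stratum 1. Suppose an unbiased estimator has finite competitive ratio.

The law of the data given $N_1$ does not depend on $p_1$, and $\mathbb E_\pm\widehat\tau=\pm\delta p_1$ for every $p_1$. Completeness of the binomial family gives
$$\mathbb E_\pm[\widehat\tau\mid N_1=1]=\pm\delta/n.$$
The finite ratio, applied at $p_1=1/2$, gives $\mathbb E_\pm[\widehat\tau^2\mid N_1=1]\le A\delta^2$ for some $A$ independent of $\delta$. The two conditional laws are within $2\delta$ in total variation. By Cauchy–Schwarz,
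$$2\delta/n\le\sqrt{2A\delta^2\cdot4\delta}.$$
This fails as $\delta\to0$. ∎
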